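\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\AR}{\forall\mathbb R}
\newcommand{\AER}{\forall\exists\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\res}{res}

\title[Global synchronization and the real polynomial hierarchy]{Global synchronization and the real polynomial hierarchy: the effect of one universal vertex}
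\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A graph is \emph{second-order globally synchronizing} if its homogeneous Kuramoto energy has no second-order stationary points besides the synchronized states. After proving that connected threshold graphs have this property, Wu and Brandes asked which graphs have it, and whether adding a universal vertex always preserves global synchronization. We prove that, for connected unweighted graphs, deciding second-order global synchronization is $\AR$-complete. Deciding whether every local minimum is synchronized is $\AER$-complete, one level higher in the real polynomial hierarchy. Deciding whether almost every trajectory synchronizes is $\AR$-hard. All three lower bounds hold for graphs obtained by adding one universal vertex to a second-order globally synchronizing graph. In particular, a universal vertex can destroy global synchronization. The proof rests on a network of twelve oscillators that tests an equation exactly: an error of any size triggers a collapse, which spreads until the whole graph is synchronized.
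\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Identical oscillators that attract each other along the edges of a connected graph may or may not reach a common phase. On trees and complete graphs they do so from almost every initial state, while on a long cycle they can remain wound around the circle forever. One would like to read off from the graph which of the two happens.

The standard setting for this question is the homogeneous Kuramoto model \cite{Kur75}. For a graph $G=(V,E)$ with adjacency matrix $A$, it is the system
\begin{equation}\label{eq:kuramoto}
\frac{d\theta_u}{dt}=\sum_{u'\in V}A_{uu'}\sin(\theta_{u'}-\theta_u),\qquad u\in V,
\end{equation}
which is the gradient flow of the energy
\begin{equation}\label{eq:energy}
E_G(\theta)=\frac12\sum_{u,u'\in V}A_{uu'}\bigl(1-\cos(\theta_u-\theta_{u'})\bigr).
\end{equation}
A state is \emph{synchronized} if all phases agree modulo $2\pi$. It is a \emph{second-order stationary point} (SOSP) if $\nabla E_G(\theta)=0$ and $\nabla^2E_G(\theta)\succeq0$. An SOSP or a local minimum is \emph{spurious} if it is not synchronized. Local minima are not required to be strict.

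\begin{definition}\label{def:three}
A connected graph $G$ is
\begin{enumerate}[(i)]
\item \emph{second-order globally synchronizing} if $E_G$ has no spurious SOSP;
\item \emph{globally synchronizing} if the solution of \eqref{eq:kuramoto} converges to a synchronized state for almost every initial state;
\item \emph{benign} if $E_G$ has no spurious local minimum.
\end{enumerate}
\end{definition}

We have (i)$\Rightarrow$(ii)$\Rightarrow$(iii). The first implication holds because almost every trajectory of \eqref{eq:kuramoto} converges to an SOSP; see \cite[Lemma A.1]{GLPR25} and \cite[Section 1]{WB25a}. The second holds because a local minimum of a real analytic function is Lyapunov stable for its gradient flow \cite{AK06}. Some authors take (iii) as the definition of global synchronization.

Wu and Brandes \cite{WB25a} proposed to characterize the graphs with property (i). A characterization is useful when it is easier to check than the definition, so we study the following.
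\begin{center}
\textbf{Key question.} \emph{How hard is it to recognize the graphs of Definition~\ref{def:three}?}
\end{center}

\subsection{Prior Work and Our Contributions}

Many sufficient conditions are known. One group requires large minimum degree \cite{LXB19,KST21,LZ26,OK26}, and another requires expansion \cite{ABK22}. A third group is structural. Wu and Brandes proved that connected threshold graphs are second-order globally synchronizing \cite{WB25a}, and extended this to quasi-threshold graphs \cite{WB25b}. Wu \cite{Wu26} then showed that all connected distance-hereditary graphs are benign.

Threshold graphs are generated by adding isolated and universal vertices. Write $G^+$ for the graph obtained from $G$ by adding one universal vertex, that is, a vertex adjacent to all others. The following closure question is posed in \cite[Section 7]{WB25a}, where a positive answer is expected.

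\begin{problem}\label{prob:cone}
Does global synchronization of $G$ imply global synchronization of $G^+$?
\end{problem}

Much less has been published on recognition. Canale, Monz\'on and Robledo \cite{CMR10} showed that every connected graph is an induced subgraph of a synchronizing graph, and found a family whose classification amounts to computing digits of $\sqrt2$. Taylor \cite{Tay15} proved that detecting a nonsynchronized stable equilibrium is NP-hard for weighted networks.

We determine the exact complexity of properties (i) and (iii) for unweighted graphs. The classes $\AR$ and $\AER$, defined in Section~\ref{sec:reals}, are the analogues of coNP and $\Pi_2^p$ in which the quantifiers range over the real numbers.

\begin{theorem}\label{thm:main}
For finite connected simple graphs, and under polynomial-time many-one reductions:
\begin{enumerate}[(a)]
\item deciding whether a graph is second-order globally synchronizing is $\AR$-complete;
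\item deciding whether a graph is globally synchronizing is $\AR$-hard;
\item deciding whether a graph is benign is $\AER$-complete.
\end{enumerate}
In each case the reduction outputs only graphs of the form $G^+$, where $G$ is connected and second-order globally synchronizing.
\end{theorem}

\begin{corollary}\label{cor:cone}
There is a connected second-order globally synchronizing graph $G$ such that $E_{G^+}$ has a spurious local minimum. Hence the answer to Problem~\ref{prob:cone} is negative.
\end{corollary}

We comment on three aspects of the result.
\medskip

\noindent
(1) It limits every possible characterization. The structural results above certify synchronization by a construction sequence, and the classes they treat are described by forbidden induced subgraphs. By part (a), if second-order global synchronization had polynomial-time checkable certificates, or if its failure had them, then $\mathrm{NP}=\ER$. The full difficulty is already present after a single step of the kind that generates threshold graphs.
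\medskip

\noindent
(2) It measures the gap between SOSPs and local minima. The usual way to show that a graph is benign is to exclude spurious SOSPs, which is a universal statement about real numbers. By part (c), no universal sentence computable from the graph in polynomial time characterizes benign graphs, unless $\AER=\AR$. In particular, recognizing benign graphs is $\Pi_2^p$-hard. For comparison, Ahmadi and Zhang \cite{AZ22} proved that it is NP-hard to decide whether a general quartic polynomial has a local minimum.
\medskip

\noindent
(3) The proof needs a test that is exact. An unsolvable polynomial system can be solvable up to a doubly exponentially small error, and the graph must still tell the difference. A nondegenerate local minimum survives small perturbations, so we work with degenerate ones. We construct a \emph{cell} made of two hexagons, which has a flat valley of spurious minima with an exit at each end. Any nonzero field on two distinguished vertices tilts the valley towards an exit. One collapsed cell then forces all others to collapse, so that the graph has no unintended spurious states.

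Several ingredients come from earlier work. Sclosa \cite{Scl23} obtained continua of stable equilibria by joining twisted cycles. The encoding of arithmetic by unit vectors uses Peaucellier's linkage and von Staudt's constructions, in the spirit of the universality and hardness theorems for linkages \cite{KM02,Sch13}. We prove the version we need, because part (c) requires local error bounds. Replacing vertices by cliques is a familiar device \cite{CMR10,TSS20}, and we use the phasor language of \cite{WB25a} throughout.

\subsection{Structure of the paper}
Sections~\ref{sec:reals} and~\ref{sec:kuramoto} collect preliminaries on the theory of the reals and on weighted Kuramoto networks. Section~\ref{sec:geometry} turns polynomial equations into linear equations between unit vectors. Section~\ref{sec:primitives} analyzes the cell. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:summary} lists open problems.

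\subsection{Notation}
We identify $\R^2$ with $\mathbb C$, write $\I$ for the imaginary unit, and put $\ip ab=\re(a\bar b)$. The unit circle is $\T$, and $[n]=\{1,\dots,n\}$. The \emph{phasor} of a vertex $u$ is $v_u=e^{\I\theta_u}$. The indicator vector of a set $U$ is $\one_U$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

\section{Preliminaries on the Theory of the Reals}\label{sec:reals}

\subsection{Classes and Complete Problems}
Let $\Phi$ range over Boolean combinations of polynomial equations and inequalities with integer coefficients. The classes $\ER$, $\AR$ and $\AER$ consist of the problems that reduce in polynomial time to the truth over $\R$ of sentences $\exists x\,\Phi(x)$, $\forall x\,\Phi(x)$ and $\forall x\,\exists y\,\Phi(x,y)$, respectively. Here $x$ and $y$ are tuples of variables. These classes contain NP, coNP and $\Pi_2^p$, respectively.

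We use the following result of Schaefer and \v{S}tefankovi\v{c}. Polynomials are given as lists of monomials, with exponents in unary.

\begin{theorem}[\cite{SS24}]\label{thm:SS}
Given a polynomial $f$ with integer coefficients,
\begin{enumerate}[(i)]
\item deciding whether $\exists x\in[-1,1]^k:\ f(x)=0$ is $\ER$-complete;
\item deciding whether $\forall x\in[-1,1]^k\ \exists y\in[-1,1]^k:\ f(x,y)=0$ is $\AER$-complete.
\end{enumerate}
\end{theorem}

One passes from the cube $[0,1]^k$ to $[-1,1]^k$ by replacing each variable with its square. The upper bounds in Theorem~\ref{thm:main} are immediate.

\begin{lemma}\label{lem:member}
Recognizing second-order globally synchronizing graphs is in $\AR$. Recognizing benign graphs is in $\AER$.
\end{lemma}

\begin{proof}
The energy, its gradient and its Hessian are polynomials in the real and imaginary parts of the phasors. A spurious SOSP exists if and only if there are a nonsynchronized $v\in\T^V$ and a real square matrix $X$ such that the gradient vanishes and the Hessian equals $XX^\top$. A graph is benign if and only if for all nonsynchronized $v\in\T^V$ and all $r>0$ there is $\tilde v\in\T^V$ with $\|\tilde v-v\|^2<r$ and smaller energy.
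\end{proof}

\subsection{Arithmetic Systems}
An \emph{arithmetic system} has real variables $\xi_0,\xi_1,\dots$, where $\xi_0$ is fixed to be $1$, and constraints of the forms
\[
\xi_j+\xi_k=\xi_l,\qquad \xi_j\xi_k=\xi_l .
\]
The \emph{residual} $\res(\xi)$ is the largest absolute difference between the two sides of a constraint.

\begin{lemma}\label{lem:slp}
Given integer polynomials $f_1,\dots,f_s$ in some input variables, one can construct in polynomial time an arithmetic system with the following properties.
\begin{enumerate}[(i)]
\item Each variable other than $\xi_0$ and the inputs is defined, by one constraint, as a sum, difference or product of earlier variables, or as half of one. It thus computes a polynomial in the inputs.
\item The remaining constraints say that $s$ variables, which compute positive multiples of $f_1,\dots,f_s$, vanish.
\item If all inputs lie in $[-1,1]$, then so do all computed values.
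\end{enumerate}
\end{lemma}

\begin{proof}
Let $2^L$ exceed the sum of the absolute values of all coefficients. Expand the coefficients in binary. Then $2^{-L}f_j$ is a signed sum of monomials multiplied by negative powers of $2$, and these powers add up to at most $1$. Compute the monomials by products, scale them by repeated halving, and add them up one at a time. The constraint $\xi_l+\xi_l=\xi_l$ says that $\xi_l=0$.
\end{proof}

\section{Preliminaries on the Kuramoto Model}\label{sec:kuramoto}

\subsection{Weighted Networks and Stationarity}
A \emph{network} is a symmetric nonnegative matrix $A$ with zero diagonal. Its energy $E_A$ is given by \eqref{eq:energy}. We drop additive constants and write $E_A=-\sum_{\{u,u'\}}A_{uu'}\ip{v_u}{v_{u'}}$. The \emph{field} at $u$ is $F_u=\sum_{u'}A_{uu'}v_{u'}$. Then $\partial E_A/\partial\theta_u=-\ip{\I v_u}{F_u}$, and the Hessian $H$ satisfies
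\[
H_{uu}=\ip{v_u}{F_u},\qquad H_{uu'}=-A_{uu'}\ip{v_u}{v_{u'}}\quad(u\ne u'),
\]
\[
x^\top Hx=\sum_{\{u,u'\}}A_{uu'}\ip{v_u}{v_{u'}}(x_u-x_{u'})^2 .
\]
We use two standard facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item At an SOSP, for every vertex set $U$, the complex number
\[
\Gamma(U):=\sum_{u\in U,\ u'\notin U}A_{uu'}\,v_u\bar v_{u'}
\]
is real and equals $\one_U^\top H\one_U\ge0$. In particular, $F_u=H_{uu}v_u$ with $H_{uu}\ge0$. Moreover, for every vertex $u$,
\begin{equation}\label{eq:CS}
(H\one_U)_u^2\le H_{uu}\,\Gamma(U).
\end{equation}
\item An equilibrium of a connected network whose phasors lie in an open half-circle is synchronized.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\im\Gamma(U)=\one_U^\top\nabla E_A$ and $\re\Gamma(U)=\one_U^\top H\one_U$. Inequality \eqref{eq:CS} is the Cauchy--Schwarz inequality for the form $H$.

(ii) Choose the phases in an interval of length less than $\pi$. At a vertex of largest phase, all terms on the right of \eqref{eq:kuramoto} are nonpositive, so all its neighbors have the same phase. Connectedness finishes the proof.
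\end{proof}

\subsection{Removing the Weights}
The next lemma lets us work with weighted networks. A universal vertex of the graph becomes an extra vertex $o$ of the network.

\begin{lemma}\label{lem:unweight}
Let $B$ be a connected network with integer weights. Let $w_u$ be positive integers such that $w_uw_{u'}$ divides $B_{uu'}$ for all $u\neq u'$. Let $B^+$ be obtained from $B$ by adding a vertex $o$ with $B^+_{ou}=w_u$. One can construct a connected simple graph $G$, in time polynomial in $\sum B_{uu'}+\sum w_u$, such that:
\begin{enumerate}[(i)]
\item if $G$ has a spurious SOSP, then so does $B$;
\item $G$ has a spurious local minimum if and only if $B$ has one.
\end{enumerate}
Both statements also hold for $G^+$ and $B^+$.
\end{lemma}

\begin{proof}
Put $\Delta=1+\max_u\sum_{u'}B_{uu'}$ and $m=10\Delta$. Replace each vertex $u$ by a clique $V_u=\{u\}\times\mathbb Z_m\times[w_u]$. Order the vertices of $B$. For $u<u'$, join $(u,s,a)$ to $(u',s',a')$ whenever
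\[
s'-s\in\{0,1,\dots,B_{uu'}/(w_uw_{u'})-1\}.
\]
Every vertex of $V_u$ has exactly $B_{uu'}/w_u$ neighbors in $V_{u'}$. It has at most $\Delta$ neighbors outside $V_u$, in $G$ and in $G^+$. On states that are constant on each clique, $E_G=mE_B$ and $E_{G^+}=mE_{B^+}$ up to additive constants. The arguments below apply to both graphs.

\emph{Every SOSP is constant on each clique.} Consider a clique $V_u$, of size $k\ge m$ and with phasor sum $M$. For $s\in V_u$, let $f_s$ be the sum of the phasors of the neighbors of $s$ outside $V_u$, so that $|f_s|\le\Delta$. As in \cite{LXB19}, test the Hessian on the vectors $\re v$ and $\im v$, restricted to $V_u$, and add the results. Since $\sum_{s,t\in V_u}\ip{v_s}{v_t}^2\ge k^2/2$, we get
\[
0\le\sum_{s\in V_u}H_{ss}-\sum_{s\ne t}\ip{v_s}{v_t}^2\le|M|^2+k\Delta-\frac{k^2}2 .
\]
Hence $|M|\ge0.6\,m$ and $|M+f_s|\ge m/2$. Lemma~\ref{lem:basic} gives $M+f_s=(H_{ss}+1)v_s$, so $v_s=(M+f_s)/|M+f_s|$. The nearest-point projection onto the disc of radius $m/2$ is $1$-Lipschitz, and therefore $|v_s-v_t|\le2|f_s-f_t|/m$.

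Let $\delta$ be the largest distance between two phasors in a common clique. Vertices $s,t\in V_u$ have equally many neighbors in each other clique, and the same relation to the universal vertex. So $|f_s-f_t|\le\Delta\delta$. It follows that $\delta\le\delta/5$, that is, $\delta=0$. Restricting the energy to states constant on cliques now proves (i) and the forward direction of (ii).

\emph{Local minima lift.} Write a state close to the lift of a local minimum as $\bar\theta+x$. Here $\bar\theta$ is constant on each clique, while $x$ is small, has sum zero on each clique, and vanishes at the universal vertex. The gradient at $\bar\theta$ is constant on each clique, hence orthogonal to $x$. On the segment from $\bar\theta$ to $\bar\theta+x$, all cosines inside cliques are at least $1/2$. So the second derivative of the energy in direction $x$ is at least $(m/2-2\Delta)\|x\|^2\ge0$. Thus the energy at $\bar\theta+x$ is at least the energy at $\bar\theta$, which is at least the energy at the lifted minimum.
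\end{proof}

\section{Vector Geometry of Arithmetic}\label{sec:geometry}

In this section the unknowns range over $\T$, and all equations between them are homogeneous and linear with integer coefficients.

\subsection{Sliders}
A \emph{slider attached to} an unknown $u$ consists of seven new unknowns $s,a_1,a_2,a_3,b_1,b_2,b_3$ and the equations
\begin{equation}\label{eq:slider}
2a_1+b_1=u+s,\qquad 2a_2+b_2=u+s,\qquad 2a_3+b_3=2(a_1-a_2).
\end{equation}
Its \emph{output} is the linear form $\sigma=4a_1-2b_2-3u$. This is a version of Peaucellier's straight-line linkage.

\begin{lemma}\label{lem:slider}
There is an absolute constant $\tau_*>0$ such that the following hold.
\begin{enumerate}[(i)]
\item At every solution of \eqref{eq:slider} we have $\sigma=\I\tau u$ for a real number $\tau$, the \emph{value} of the slider.
\item For every $u\in\T$ and $|\tau|\le\tau_*$ there is a solution with value $\tau$. Each such solution extends to a continuous family of solutions, parametrized by all nearby pairs $(u,\tau)$.
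\item At points close enough to a solution with $|\tau|\le\tau_*$, the distance from $\sigma$ to the line $\R\,\I u$ is $O(r)$, where $r$ is the largest error in the equations \eqref{eq:slider}.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(a,b)\mapsto2a+b$ sends $\T^2$ onto the annulus $1\le|y|\le3$. A point $y$ has at most two preimages, and reflection in the line $\R y$ exchanges them. Over the open annulus, the map is a two-sheeted covering and a local diffeomorphism.

(i) Put $y=u+s$, so that $|y|\ge1$. The third equation forces $a_1\ne a_2$. Hence $b_2=\bar b_1y/\bar y$, and
\[
(2a_1-b_2)\bar y=2a_1(2\bar a_1+\bar b_1)-\bar b_1(2a_1+b_1)=3 .
\]
Writing $s=ue^{\I\varphi}$ with $|\varphi|<\pi$, we obtain $\sigma=6/\bar y-3u=3\I u\tan(\varphi/2)$.

(ii) The pair $(u,\tau)$ determines $s$ smoothly. At $\tau=0$ we have $|y|=2$, and the two preimages of $y$ satisfy $|2(a_1-a_2)|=\sqrt{15}/2$. Both numbers lie in $(1,3)$. So for small $\tau_*$ and $|\tau|\le2\tau_*$, all right-hand sides in \eqref{eq:slider} lie in the open annulus. This gives exactly four solutions, each depending smoothly on $(u,\tau)$.

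(iii) At these solutions, the differential of \eqref{eq:slider} with respect to the three pairs $(a_k,b_k)$ is block triangular and invertible. So a nearby point is within $O(r)$ of an exact solution, to which (i) applies. The constant is uniform, because the solutions with $|\tau|\le\tau_*$ form a compact set.
\end{proof}

\subsection{Encoding an Arithmetic System}

\begin{proposition}\label{prop:linkage}
There is an absolute constant $K$ with the following property. From an arithmetic system one can construct in polynomial time a tuple $\lambda$ of integer linear forms in unknowns $z=(z_1,z_2,\dots)$, and one further integer linear form $\sigma_j$ for each variable $\xi_j$. In each form, the absolute values of the coefficients sum to at most $K$. Where $\sigma_0(z)\ne0$, put $\xi_j(z)=\re\bigl(\sigma_j(z)/\sigma_0(z)\bigr)$. Then:
\begin{enumerate}[(i)]
\item If $\lambda(z)=0$, then $\sigma_0(z)\neq0$, $\sigma_j(z)=\xi_j(z)\sigma_0(z)$ for all $j$, and $\xi(z)$ solves the system.
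\item Every solution with entries in $[-1,1]$ equals $\xi(z)$ for some zero $z$ of $\lambda$.
\end{enumerate}
If $z$ is a zero of $\lambda$ and $\xi(z)$ has entries in $[-1,1]$, then moreover:
\begin{enumerate}[(i),start=3]
\item For every neighborhood of $z$, all solutions close enough to $\xi(z)$ have the form $\xi(\tilde z)$, where $\tilde z$ is a zero of $\lambda$ in that neighborhood.
\item All $\tilde z$ close enough to $z$ satisfy
\[
\res(\xi(\tilde z))\le K\|\lambda(\tilde z)\|\qquad\text{and}\qquad|\sigma_j(\tilde z)|\le|\xi_j(\tilde z)|+K\|\lambda(\tilde z)\|\quad\text{for all }j.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $Q\ge\max(2,3/\tau_*)$. The tuple $\lambda$ expresses the following equations, together with those of all sliders involved.
\begin{itemize}
\item Take three unknowns with $e=e'+e''$.
\item For each $j$, attach sliders to $e,e',e''$, with outputs $\sigma_j,\sigma_j',\sigma_j''$. Require $\sigma_j=\sigma_j'+\sigma_j''$.
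\item Require that $Q\sigma_0$ equals a new unknown.
\item For a constraint $\xi_j+\xi_k=\xi_l$, require $\sigma_j+\sigma_k=\sigma_l$.
\item For a constraint $\xi_j\xi_k=\xi_l$, take a new unknown $u$ and attach two sliders to it. Require that their outputs equal $\sigma_0+\sigma_k'$ and $\sigma_j+\sigma_l'$.
\end{itemize}

(i) The first equation means that $\{e',e''\}=\{e\exp(\pm\I\pi/3)\}$. As $e'$ and $e''$ are linearly independent over $\R$, the second item says that the three sliders of $\xi_j$ have a common value $\tau_j$. The third says that $\tau_0=\pm1/Q$. So $\xi_j(z)=\tau_j/\tau_0$, and the additive constraints hold. The last item says that
\begin{equation}\label{eq:staudt}
e+\xi_ke'\in\R u\qquad\text{and}\qquad\xi_je+\xi_le'\in\R u .
\end{equation}
The determinant of these two vectors is $\pm\frac{\sqrt3}2(\xi_l-\xi_j\xi_k)$, so the multiplicative constraints hold.

(ii) and (iii). Given a solution $\xi$, choose $e,e',e''$ and the sign of $\tau_0$, and put $\tau_j=\tau_0\xi_j$. For each product, \eqref{eq:staudt} holds exactly when $u=\pm(e+\xi_ke')/|e+\xi_ke'|$, and the denominator is never zero. These choices determine all slider values. If $\xi$ has entries in $[-1,1]$, the values are at most $2/Q<\tau_*$ in modulus. Lemma~\ref{lem:slider}(ii) then supplies the remaining unknowns. Every zero $z$ over $\xi$ arises in this way. Once $e,e',e''$ and the discrete choices are fixed, every step is continuous in $\xi$. This proves both claims.

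(iv) Put $r=\|\lambda(\tilde z)\|$ and evaluate everything at $\tilde z$. By Lemma~\ref{lem:slider}(iii), each slider attached to an unknown $u$ has output $\I\tau u+O(r)$ with $\tau$ real and bounded. The angles between $e,e',e''$ are close to their values at $z$, and $1/(2Q)\le|\sigma_0|\le1$. We repeat the proof of (i) with errors. The three values belonging to $\xi_j$ agree up to $O(r)$, and $\sigma_j/\sigma_0=\xi_j+O(r)$. This gives the second inequality, and shows that the additive constraints hold up to $O(r)$. The two vectors in \eqref{eq:staudt} are bounded and lie within $O(r)$ of $\R u$. So their determinant is $O(r)$, and $\xi_l-\xi_j\xi_k=O(r)$. Each estimate involves a bounded number of sliders, so the constants are absolute.
\end{proof}

\section{Local Primitives: an Exact Zero Test}\label{sec:primitives}

\subsection{Phasor Geometry of a Hexagon}
A \emph{hexagon} is a $6$-cycle with unit weights and phasors $v_k$, $k\in\mathbb Z_6$. The opposite vertices $0$ and $3$ are its \emph{hubs}. We write $p,q$ both for the hubs and for their phasors. The hexagon is \emph{regular} if the steps $\theta_{k+1}-\theta_k$ all equal $\pi/3$ or all equal $-\pi/3$ modulo $2\pi$. Its \emph{asymmetry} is
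\[
d=\max_k|v_k+v_{k+3}|.
\]
If the hexagon is part of a larger network, the \emph{external field} at $k$ is $f_k=F_k-v_{k-1}-v_{k+1}$, and the \emph{external torque} is $t_k=\ip{\I v_k}{f_k}$.

\begin{lemma}\label{lem:hexagon}
There are absolute constants $\delta_0,c_0>0$ such that the following hold for a hexagon within distance $\delta_0$ of a regular one.
\begin{enumerate}[(i)]
\item $-\sum_k\ip{v_k}{v_{k+1}}\ge-3+c_0d^2$.
\item At an equilibrium, $d=O(\max_k|t_k-t_{k+3}|)$.
\item Consider a sequence of equilibria in which the hexagon converges to a regular one. Suppose that the external field is $g+h$ at the hubs and $g$ at the other four vertices, where $h\neq0$ and $g=o(|h|)$. Then
\[
p+q=3\ip{\I p}{h}\,\I p+o(|h|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At a regular hexagon the energy is $-3$, the gradient vanishes, and the Hessian is half the Laplacian of the cycle. So the energy grows quadratically with the distance to the set of regular states. The asymmetry is at most a constant times that distance.

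(ii) Write $v_{k+3}=-v_ke^{\I\alpha_k}$ with $\alpha_k$ small, so that $\alpha_{k+3}=-\alpha_k$. The equilibrium equation at $k$ is
\[
\sin(\theta_k-\theta_{k-1})+\sin(\theta_k-\theta_{k+1})=t_k .
\]
Subtract it from the equation at $k+3$ and apply the mean value theorem. If $\delta$ is the distance to a regular state, the cosines that appear are $\frac12+O(\delta)$. Hence
\begin{equation}\label{eq:alpha}
\alpha_k-\tfrac12(\alpha_{k-1}+\alpha_{k+1})=t_{k+3}-t_k+O(\delta\|\alpha\|).
\end{equation}
On sequences with $\alpha_{k+3}=-\alpha_k$, the operator on the left has eigenvalues $\frac12,\frac12,2$. For small $\delta_0$ the error term can be absorbed, and (ii) follows since $d\le\|\alpha\|$.

(iii) Here $\|\alpha\|=O(|h|)$. Up to $o(|h|)$, the right side of \eqref{eq:alpha} is $-2\ip{\I p}h$ for $k=0$ and zero for $k=1,2$. The solution is $(\alpha_0,\alpha_1,\alpha_2)=-\ip{\I p}h\,(3,1,-1)+o(|h|)$. Finally, $p+q=p(1-e^{\I\alpha_0})=-\I p\,\alpha_0+o(|h|)$.
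\end{proof}

Part (iii) says that the hubs respond only to the component of $h$ perpendicular to their axis.

\subsection{The Cell}
A \emph{cell} consists of two hexagons: a \emph{rotor} with hubs $p,q$ and a \emph{sensor} with hubs $p',q'$. They are joined by the four edges $pp',pq',qp',qq'$, each of weight $4$. With
\[
Y=p+q,\qquad Y'=p'+q',
\]
these four edges have energy $-4\ip Y{Y'}$.

\begin{lemma}\label{lem:cell}
At an SOSP of an isolated cell, either the cell is synchronized or both hexagons are regular.
\end{lemma}

\begin{proof}
Each hexagon consists of two paths of three edges between its hubs. On such a path, the equilibrium equations at the two inner vertices say that the three steps have the same sine. So their cosines $c_1,c_2,c_3$ have a common modulus $c$. The Hessian block of the inner vertices has diagonal $(c_1+c_2,\,c_2+c_3)$ and determinant $c_1c_2+c_2c_3+c_1c_3$. If $c>0$, mixed signs make the determinant $-c^2$, and three negative signs make the diagonal negative. Hence
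\begin{equation}\label{eq:steps}
\text{on each of the four paths, the three steps are equal and lie in }[-\tfrac\pi2,\tfrac\pi2].
\end{equation}

\emph{Case 1: $Y=Y'=0$.} By \eqref{eq:steps}, every step is $\pm\pi/3$. The edges of weight $4$ contribute no field. So, by the equilibrium equations at the hubs, the two paths leave each hub with opposite steps. Both hexagons are regular.

\emph{Case 2: $Y$ or $Y'$ is nonzero.} By symmetry and a rotation, assume that $Y$ is a positive real number. Then $\{p,q\}=\{e^{\pm\I\alpha}\}$ with $0\le\alpha<\pi/2$. Let $U$ be the sensor. Since $\Gamma(U)=4Y'Y$, the number $Y'$ is real and nonnegative. If $Y'=0$, then \eqref{eq:CS} gives $0=(H\one_U)_{p'}=4\ip{p'}Y$, so $p'=\pm\I$. In either case $\{p',q'\}=\{e^{\pm\I\beta}\}$ with $0\le\beta\le\pi/2$.

Each hub has only two edges of unit weight. The equilibrium equations at the hubs therefore give $8\sin\alpha\cos\beta\le2$ and $8\cos\alpha\sin\beta\le2$. Thus $\sin(\alpha+\beta)\le\frac12$. Let $x$ be $1$ at the hubs with phases $\alpha,\beta$, let it be $-1$ at the other two hubs, and let it vanish elsewhere. Then
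\[
0\le x^\top Hx\le32\cos(\alpha+\beta)+8 .
\]
The two inequalities force $\alpha+\beta\le\pi/6$. So the hubs of each hexagon are at most $\pi/3$ apart. By \eqref{eq:steps}, a path turns by at most $3\pi/2<5\pi/3$ in total, so it follows the short arc between its hubs. All phases lie in $[-\pi/6,\pi/6]$, and Lemma~\ref{lem:basic}(ii) applies.
\end{proof}

\subsection{The Zero Test}
We say that a cell is \emph{$\rho$-embedded} in a network if:
\begin{enumerate}[(E1)]
\item the weights of the pairs that meet the cell differ from those of the isolated cell by at most $\rho$ in total;
\item the weights inside the sensor are unchanged, and every vertex outside the sensor has one common weight to $p',q'$ and one common weight to the other four sensor vertices.
\end{enumerate}
By (E2), in every state there are $g,h\in\mathbb C$ such that the external field of the sensor is $g+h$ at its hubs and $g$ at its other vertices. We call $h$ the \emph{signal} and $g$ the \emph{background}.

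\begin{lemma}\label{lem:test}
There are absolute constants $\rho_0,C_0>0$ with the following property. At every SOSP of a network, each $\rho$-embedded cell with $\rho\le\rho_0$ is in one of two states.
\begin{itemize}
\item \emph{Collapsed:} its twelve phasors are within $C_0\rho$ of each other.
\item \emph{Armed:} both hexagons are within $\delta_0$ of regular ones, and $|h|$ and the asymmetry of the sensor are both at most $C_0|g|$.
\end{itemize}
\end{lemma}

In particular, an armed cell with zero background has signal exactly zero.

\begin{proof}
Suppose not. Then for every integer $\nu\ge1$ there is a counterexample to the statement with $\rho_0=1/\nu$ and $C_0=\nu$. Along a subsequence, the phasors of the cell converge. By (E1), the limit is an SOSP of the isolated cell, so Lemma~\ref{lem:cell} applies to it.

Suppose that the limit is synchronized. The Hessian of the isolated cell is then the Laplacian of a connected network, so it is nondegenerate modulo rotation. Along the sequence, the gradient of the energy of the isolated cell is $O(\rho)$. So the cell is within $O(\rho)$ of a synchronized state, a contradiction.

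Hence both hexagons converge to regular ones. By Lemma~\ref{lem:hexagon}(ii), the asymmetry of the sensor is $O(|g|+|h|)$. As the cell is not armed, we must have $h\ne0$ and $g=o(|h|)$. Rotate each state so that $h$ is real and positive, and pass to a convergent subsequence again. Lemma~\ref{lem:hexagon}(iii) gives
\[
Y'=\bigl(3\chi\,\I p'+o(1)\bigr)h,\qquad\text{where }\chi=\lim\re(\I p').
\]
Let $U$ be the sensor. Its six phasors have sum $O(h)$, so
\[
\Gamma(U)=Y'h+\bar g\sum_{u\in U}v_u=\bigl(3\chi\,\I p'+o(1)\bigr)h^2 .
\]
This number is real. So in the limit, either $\chi=0$ or $\I p'$ is real. Note also that $H_{pp}\to1$ and $H_{p'p'}\to1$, since both hexagons become regular.

\emph{Case 1: $\chi=0$, that is, $p'\to\pm1$.} Then $\Gamma(U)=o(h^2)$, while
\[
(H\one_U)_{p'}=\ip{p'}{g+h}=(\pm1+o(1))h .
\]
This contradicts \eqref{eq:CS}.

\emph{Case 2: $p'\to\pm\I$.} Then $Y'=(3+o(1))h$ and $\Gamma(U)=(3+o(1))h^2$. The inequality $H_{pp'}^2\le H_{pp}H_{p'p'}$ gives $16(\im p)^2\le1+o(1)$, so $(\re p)^2\ge\frac{15}{16}-o(1)$. By (E1) and (E2),
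\[
\sum_{u\in U}A_{pu}v_u=4Y'+O(\rho h),
\]
because opposite sensor vertices have equal weights to $p$ and their phasors sum to $O(h)$. Hence $(H\one_U)_p=(-12\re p+o(1))h$. Now \eqref{eq:CS} at the vertex $p$ yields $144\cdot\frac{15}{16}\le3$, which is false.
\end{proof}

\section{Main Proof: the Simulation Argument}\label{sec:main}

Let $\ell=(\ell_1,\dots,\ell_n)$ be integer linear forms in $z\in\T^n$. Let $J\subseteq[n]$, and write $\ell_J=(\ell_j)_{j\in J}$. The graph will test all the equations $\ell_j=0$, but it will exert a restoring force only for those with $j\in J$. Let $\Lambda$ be a large absolute integer constant, fixed in Step~2 below. We call $(\ell,J)$ \emph{admissible} if
\begin{itemize}
\item $n\ge\Lambda$, and the absolute values of the coefficients of each form sum to at most $n$;
\item $\ell_1=0$, and $z_1$ occurs in no form.
\end{itemize}
These conditions can always be met by adding unused unknowns and zero forms.

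\begin{theorem}\label{thm:sim}
From an admissible pair $(\ell,J)$ one can construct, in time polynomial in $n$, a connected simple graph $G$ with the following properties.
\begin{enumerate}[(i)]
\item $G$ is second-order globally synchronizing.
\item If $G^+$ has a spurious SOSP, then $\ell$ has a zero in $\T^n$.
\item If $G^+$ has a spurious local minimum, then $\ell$ has a zero $z\in\T^n$ such that every zero of $\ell_J$ in $\T^n$ close to $z$ is a zero of $\ell$.
\item If $\ell$ has a zero $z\in\T^n$ such that $\|\ell\|\le n\|\ell_J\|$ on a neighborhood of $z$ in $\T^n$, then $G^+$ has a spurious local minimum.
\end{enumerate}
\end{theorem}

\subsection{The Construction}
Take $n$ cells. Let $p_j,q_j$ be the rotor hubs and $p_j',q_j'$ the sensor hubs of cell $j$. Put
\[
Y_j=p_j+q_j,\quad Z_j=p_j-q_j,\quad Y_j'=p_j'+q_j',\quad S=\sum_jY_j,\quad S'=\sum_jY_j'.
\]
Give the $12n$ vertices masses $w_u=1$, except that $w_{p_1}=2$ and $w_{p_1'}=w_{q_1'}=\Lambda$. Let
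\[
T=\sum_uw_uv_u .
\]
If all $2n$ hexagons have asymmetry at most $d$, then pairing opposite vertices gives
\begin{equation}\label{eq:T}
T=p_1+O(nd)=-q_1+O(nd).
\end{equation}
Here and below, the implied constants do not depend on $\Lambda$, because $\Lambda\le n$.

Let $N$ be the least multiple of $2\Lambda$ with $N\ge C_1n^3$, where $C_1$ is a large absolute constant. Put
\[
\gamma=N^{-1},\qquad\eps=N^{-3}.
\]
Thus each quantity $O(n^3\gamma)$ below is as small as we wish. We define a network $A$ on the cells, and a network $A^+$ with one more vertex $o$, through the energy
\begin{equation}\label{eq:network}
\begin{aligned}
E={}&\sum_jE_{\mathrm{cell}\ j}-\gamma\ip{S'}S-\frac\gamma2|S|^2\\
&-\eps\sum_j\ip{Y_j'}{\ell_j(Z)}+\eps\sum_{j\in J}|\ell_j(Z)|^2-\eps\ip bT,
\end{aligned}
\qquad\quad
b=\begin{cases}q_1&\text{in }A,\\ q_1+v_o&\text{in }A^+.\end{cases}
\end{equation}

We check that this defines networks. The two $\gamma$-terms put weight $\gamma$ on each pair of rotor hubs, and on each pair of a rotor hub and a sensor hub. The three $\eps$-terms contribute weights that are integer multiples of $\eps$, with absolute values summing to $O(\eps n^3)<\gamma$. The two terms containing $\ell$ only affect pairs that have received weight $\gamma$. The last term adds $\eps w_u$ to each pair $q_1u$ and, in $A^+$, to each pair $ou$. So all weights are nonnegative, and $A$ is connected.

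Every cell is $\rho$-embedded with $\rho=O(n\gamma)\le\rho_0$. The background and the signal of cell $j$ are
\begin{equation}\label{eq:signal}
g=\eps b,\qquad h_j=4Y_j+\gamma S+\eps\ell_j(Z)+\eps(w_{p_j'}-1)b .
\end{equation}

The network $B=A/\eps$ has integer weights, and $w_uw_{u'}$ divides $B_{uu'}$. Indeed, the only vertices with mass above $1$ are $p_1,p_1',q_1'$, and the last two are not adjacent. The terms containing $\ell$ do not involve cell~$1$. The cells and the $\gamma$-terms contribute multiples of $N^2$. The last term contributes $w_u=w_uw_{q_1}$ to the pair $q_1u$.

Let $G$ be the graph that Lemma~\ref{lem:unweight} builds from $B$ and $w$. It has size polynomial in $n$. Since $B^+=A^+/\eps$, it suffices to prove Theorem~\ref{thm:sim} with $A$ and $A^+$ in place of $G$ and $G^+$.

\subsection{A Prototype Example}
Let all forms $\ell_j$ be zero. Parts (i) and (iv) of Theorem~\ref{thm:sim} then give Corollary~\ref{cor:cone}. We describe the mechanism in this case before giving the proof.

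In $A$, the vertex $q_1$ pulls weakly on all other vertices, and $\Lambda$ times more strongly on the sensor hubs of cell~$1$. That sensor sees a signal much larger than its background, so the cells cannot all be armed. A collapsed cell makes $S$ large, and every other sensor reads $S$. So all cells collapse, and the $\gamma$-edges align them.

In $A^+$, the vertex $o$ points along $T$. When all hexagons are regular, $T=p_1=-q_1$. So $o$ sits opposite $q_1$ and cancels its pull exactly, and the cells can remain armed. For general forms, the only signals left are the values $\eps\ell_j(Z)$.

\subsection{Proof of Theorem \ref{thm:sim}}
In Steps 1 and 2 we consider an SOSP of $A$ or of $A^+$. By Lemma~\ref{lem:test}, each cell is collapsed or armed. For an armed cell $k$, that lemma and \eqref{eq:signal} give
\begin{equation}\label{eq:armed}
Y_k'=O(\eps),\qquad Y_k=-\frac\gamma4S+O(\eps n)=O(n\gamma).
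\end{equation}

\medskip
\emph{Step 1: if some cell is collapsed, the state is synchronized.}
Let $P\ne\emptyset$ be the set of collapsed cells, and let $M=\sum_{j\in P}p_j$. For $j\in P$, both $Y_j$ and $Y_j'$ equal $2p_j+O(n\gamma)$. Together with \eqref{eq:armed}, this gives
\[
S=2M+O(n^2\gamma),\qquad S'=2M+O(n^2\gamma).
\]
Let $U$ be the vertex set of a cell $j\in P$. Then
\begin{align*}
\Gamma(U)&=\gamma\Bigl(Y_j\overline{(S'-Y_j')}+(Y_j'+Y_j)\overline{(S-Y_j)}\Bigr)+O(\eps n^3)\\
&=12\gamma\bigl(p_j\overline M-1+O(n^3\gamma)\bigr).
\end{align*}
By Lemma~\ref{lem:basic}(i), this number is real and nonnegative. So $p_j\overline M$ lies within $1/10$ of the ray $[1,\infty)$. Consequently $|M|\ge9/10$, and every phasor of a collapsed cell makes an angle less than $\pi/4$ with $M$.

Suppose that some cell $k$ is armed, and now let $U$ be its rotor. By \eqref{eq:armed},
\[
\Gamma(U)=\ip{Y_k}{4Y_k'+\gamma S'+\gamma(S-Y_k)}+O(\eps n^3)\le-\frac{\gamma^2}4\ip S{S+S'}+O(\eps n^3).
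\]
We have $\ip S{S+S'}=8|M|^2+O(n^3\gamma)\ge4$. Since $\eps=\gamma^3$, it follows that $\Gamma(U)\le-\gamma^2\bigl(1-O(n^3\gamma)\bigr)<0$. This contradicts Lemma~\ref{lem:basic}(i).

So all cells are collapsed. Then $T$ is nonzero and makes an angle less than $\pi/4$ with $M$. In $A^+$, the field at $o$ is $\eps T$, so $v_o=T/|T|$. By Lemma~\ref{lem:basic}(ii), the state is synchronized.

\medskip
\emph{Step 2: all cells are armed.}
Let $d$ be the largest asymmetry of the $2n$ hexagons. We claim that
\begin{equation}\label{eq:d}
d\le C_2\,\eps|b|
\end{equation}
for an absolute constant $C_2$ that does not depend on $\Lambda$.

Each sensor has asymmetry at most $C_0\eps|b|$ by Lemma~\ref{lem:test}. For rotor $j$, we bound the differences of the external torques at opposite vertices. The last term of \eqref{eq:network} exerts the torque $\eps w_u\ip{\I v_u}b$ on a vertex $u$, where $w_u\le2$ in a rotor. On $q_1$ it exerts the additional torque $\eps\ip{\I q_1}T$, which is $O(\eps nd)$ by \eqref{eq:T}.

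The other terms act only on the hubs. Their external torques on $p_j$ and $q_j$ are
\[
\ip{\I p_j}{\Phi_j+\Psi_j}\qquad\text{and}\qquad\ip{\I q_j}{\Phi_j-\Psi_j}.
\]
Here $\Phi_j=4Y_j'+\gamma S'+\gamma S=O(\eps|b|+n\gamma d)$ comes from the dependence of \eqref{eq:network} on $Y_j$, and $\Psi_j=O(\eps n^3)$ comes from its dependence on $Z_j$. The difference of these torques is
\[
\ip{\I Z_j}{\Phi_j}+\ip{\I Y_j}{\Psi_j}=O(\eps|b|+n\gamma d+\eps n^3d).
\]
Lemma~\ref{lem:hexagon}(ii) now gives $d=O(\eps|b|)+O(n^3\gamma)\,d$, which proves \eqref{eq:d}. We fix an integer $\Lambda>1+C_0+5C_2$.

\emph{The network $A$.} Here $|b|=1$. Since $\ell_1=0$, equations \eqref{eq:signal} and \eqref{eq:d} give
\[
(\Lambda-1)\eps\le|h_1|+4|Y_1|+\gamma|S|\le C_0\eps+5d\le(C_0+5C_2)\eps .
\]
This contradicts the choice of $\Lambda$. By Step~1, every SOSP of $A$ is therefore synchronized. This proves (i).

\emph{The network $A^+$.} By \eqref{eq:d} we have $d=O(\eps)$, so \eqref{eq:T} shows that $T\ne0$. Hence $v_o=T/|T|=-q_1+O(nd)$, that is, $b=O(nd)$. Now \eqref{eq:d} reads $d\le O(\eps n)\,d$, and so
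\begin{equation}\label{eq:exact}
d=0,\qquad b=0 .
\end{equation}
The background vanishes, so Lemma~\ref{lem:test} gives $h_j=0$ for all $j$. Also $Y_j=0$, $S=0$ and $Z_j=2p_j$. By \eqref{eq:signal}, the point $z=(p_1,\dots,p_n)$ is a zero of $\ell$. By Step~1, this conclusion and \eqref{eq:exact} hold at every spurious SOSP of $A^+$. This proves (ii).

\medskip
\emph{Step 3: proof of (iii).}
Let $\theta$ be a spurious local minimum of $A^+$, and let $z=(p_1,\dots,p_n)$. Let $\tilde z$ be a zero of $\ell_J$ close to $z$. Since $z_1$ occurs in no form, we may assume that $\tilde z_1=z_1$. Rotate each rotor rigidly so that $p_j$ becomes $\tilde z_j$. By \eqref{eq:exact}, the quantities $Y_j$, $Y_j'$ and $b$ vanish in the new state as well, and so does $\ell_J(Z)$. So the new state has the same energy as $\theta$. If it is close enough to $\theta$, it is therefore also a spurious local minimum. By Step~2, $\ell(\tilde z)=0$.

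\medskip
\emph{Step 4: proof of (iv).}
Let $\theta^*$ be a state of $A^+$ in which all hexagons are regular and
\[
p_j=z_j,\qquad p_j'=\I z_j,\qquad v_o=z_1 .
\]
It is not synchronized. Each hexagon has energy $-3$, and all other terms of \eqref{eq:network} vanish. Consider a state $\theta\to\theta^*$, and let $D^2$ be the sum of the squared asymmetries of its hexagons. We bound the contributions to $E(\theta)-E(\theta^*)$ in turn.
\begin{itemize}
\item By Lemma~\ref{lem:hexagon}(i), the hexagons contribute at least $c_0D^2$.
\item We have $Y_j\perp p_j-q_j$ and $Y_j'\perp p_j'-q_j'$. These two axes are perpendicular at $\theta^*$. So the edges of weight $4$ contribute $-4\sum_j\ip{Y_j}{Y_j'}=o(D^2)$.
\item The $\gamma$-terms contribute $O(n\gamma D^2)$.
\item By \eqref{eq:T},
\[
\ip bT\le\ip{q_1}T+|T|=\frac{|T|}2\Bigl|q_1+\frac T{|T|}\Bigr|^2=O(n^2D^2).
\]
So the last term contributes at least $-O(\eps n^2D^2)$.
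\item We have $|Z_j|=\sqrt{4-|Y_j|^2}=2+O(D^2)$. Applying the hypothesis at the point $(Z_j/|Z_j|)_j$ gives $\|\ell(Z)\|\le n\|\ell_J(Z)\|+o(D)$. Also $\sum_j|Y_j'|^2\le D^2$. So the two terms containing $\ell$ contribute at least
\[
\eps\|\ell_J(Z)\|^2-\eps nD\|\ell_J(Z)\|-o(D^2)\ge-\tfrac14\eps n^2D^2-o(D^2).
\]
\end{itemize}
In total, $E(\theta)-E(\theta^*)\ge\bigl(c_0-O(n^3\gamma)-o(1)\bigr)D^2\ge0$ near $\theta^*$. So $\theta^*$ is a spurious local minimum. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The upper bounds are Lemma~\ref{lem:member}. In both reductions below, the output is the graph $G^+$ of Theorem~\ref{thm:sim}. So $G$ is always connected and second-order globally synchronizing.

\begin{proof}[Proof of (a) and (b)]
Let $f$ be an instance of the problem in Theorem~\ref{thm:SS}(i). Apply Lemma~\ref{lem:slp} to the polynomials
\[
x_i^2+x_i'^2-1\quad(i\in[k]),\qquad f(x).
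\]
Then apply Proposition~\ref{prop:linkage}, and pad $\lambda$ to an admissible pair $(\ell,J)$ with $J=[n]$.

Suppose that $f$ has no zero in $[-1,1]^k$. Then $\ell$ has no zero, by Proposition~\ref{prop:linkage}(i). By Theorem~\ref{thm:sim}(ii), the graph $G^+$ is second-order globally synchronizing, and hence globally synchronizing.

Suppose that $f$ has such a zero. Then $\ell$ has a zero, by Lemma~\ref{lem:slp}(iii) and Proposition~\ref{prop:linkage}(ii). Since $\ell=\ell_J$, Theorem~\ref{thm:sim}(iv) gives a spurious local minimum. So $G^+$ has neither property.

Thus the complement of an $\ER$-complete problem reduces to both recognition problems.
\end{proof}

\begin{proof}[Proof of (c)]
Consider a sentence
\begin{equation}\label{eq:sentence}
\forall x\in[-1,1]^k\ \exists y\in[-1,1]^k:\ f(x,y)=0 .
\end{equation}
Let $m=\max(2,\deg f)$. The polynomial $\hat f(x,y,t)=t^mf(x,y/t)$ is homogeneous of degree $m$ in $(y,t)$. Apply Lemma~\ref{lem:slp}, with inputs $x,x',y,y',t$, to
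\begin{equation}\label{eq:cone}
x_i^2+x_i'^2-1,\qquad y_i^2+y_i'^2-t^2\quad(i\in[k]),\qquad\hat f(x,y,t).
\end{equation}
Append product constraints that compute a variable $\xi_\star=t^m$, and then a variable $\xi_\dagger=\xi_\star t$. These two variables are not required to vanish. Apply Proposition~\ref{prop:linkage} to this arithmetic system. Let $\ell_J$ consist of the forms $\lambda$, and let $\ell$ consist of $\lambda$ and the one further form $\sigma_\dagger$. Pad to an admissible pair with $n\ge2K+2$. We show that $G^+$ is benign if and only if \eqref{eq:sentence} is true.

\emph{Suppose that \eqref{eq:sentence} is true}, and that $G^+$ has a spurious local minimum. Let $z$ be the zero of $\ell$ given by Theorem~\ref{thm:sim}(iii). Then $\xi(z)$ solves the arithmetic system and has $\xi_\dagger=0$. So its inputs satisfy $t=0$, $y=y'=0$ and $x,x'\in[-1,1]^k$, and all its entries lie in $[-1,1]$.

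Choose $\eta\in[-1,1]^k$ with $f(x,\eta)=0$, and put $\eta_i'=\sqrt{1-\eta_i^2}$. For every $t\neq0$, the inputs $(x,x',t\eta,t\eta',t)$ define a solution with $\xi_\dagger=t^{m+1}\ne0$. These solutions tend to $\xi(z)$ as $t\to0$. By parts (i) and (iii) of Proposition~\ref{prop:linkage}, there are zeros of $\ell_J$ arbitrarily close to $z$ at which $\sigma_\dagger\neq0$. This contradicts the choice of $z$. So $G^+$ is benign.

\emph{Suppose that \eqref{eq:sentence} is false.} Choose $x^*\in[-1,1]^k$ such that $f(x^*,\cdot)$ has no zero in $[-1,1]^k$. The continuous function
\[
\sum_i|y_i^2+y_i'^2-1|+|f(x,y)|
\]
is positive whenever $x=x^*$, and is at least $1$ for $(y,y')$ outside a fixed compact set. So it is bounded below by some $c>0$, for all $x$ near $x^*$ and all $y,y'$. By homogeneity, for these $x$, all $y,y'$ and all $|t|\le1$,
\begin{equation}\label{eq:errorbound}
\sum_i|y_i^2+y_i'^2-t^2|+|\hat f(x,y,t)|\ge c\,|t|^m .
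\end{equation}

By Proposition~\ref{prop:linkage}(ii), there is a zero $z$ of $\lambda$ with inputs $x=x^*$, $y=y'=0$ and $t=0$. It is a zero of $\ell$. Let $\tilde z$ be close to $z$, put $r=\|\lambda(\tilde z)\|$, and evaluate all variables at $\xi(\tilde z)$. By Proposition~\ref{prop:linkage}(iv), every constraint holds up to $Kr$. By induction along the computation, every variable is within $O_f(r)$ of the polynomial in the inputs that it computes. So the polynomials \eqref{eq:cone} are $O_f(r)$. Now \eqref{eq:errorbound} gives $|t|^m=O_{f,x^*}(r)$, and hence $\xi_\star=O_{f,x^*}(r)$.

The implied constant may be very large, but $t\to0$ as $\tilde z\to z$. On a small enough neighborhood of $z$ we therefore have
\[
|\xi_\dagger|\le|\xi_\star|\,|t|+Kr\le(K+1)r,\qquad|\sigma_\dagger(\tilde z)|\le(2K+1)r .
\]
Thus $\|\ell\|\le(2K+2)\|\ell_J\|\le n\|\ell_J\|$ near $z$. By Theorem~\ref{thm:sim}(iv), the graph $G^+$ is not benign.
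\end{proof}

\begin{remark}
Wu \cite{Wu26} calls a state \emph{non-flat} if the common rotations are the only directions along which the energy is locally constant, and studies graphs whose non-flat SOSPs are all synchronized. It is left open there whether this property implies global synchronization. It does not, and it does not imply that the graph is benign. By \eqref{eq:exact}, at every spurious SOSP of our graphs $G^+$, a sensor can be rotated rigidly without changing the energy. So all these graphs have the property, including the one that proves Corollary~\ref{cor:cone}.
\end{remark}

\section{Summary and Open Problems}\label{sec:summary}

For connected unweighted graphs, the absence of spurious SOSPs is $\AR$-complete, and the absence of spurious local minima is $\AER$-complete. So, up to polynomial-time reductions, neither property is easier to decide than a general real sentence with the same quantifiers as its definition. Both lower bounds, and the $\AR$-hardness of global synchronization itself, are reached by adding one universal vertex to a second-order globally synchronizing graph.

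Three questions remain. First, for almost-everywhere convergence we have only a lower bound. The graphs in the proof of part (c) have degenerate spurious SOSPs even when they are benign, and we do not control the measure of their basins. What is the exact complexity of global synchronization?

Second, our spurious minima are never isolated modulo rotation, and the zero test depends on this. Deciding whether a graph has a nonsynchronized equilibrium whose Hessian is positive definite modulo rotation is in $\ER$. Is it $\ER$-complete?

Third, it would be interesting to know whether the completeness results persist for classes close to threshold graphs, such as split graphs or chordal graphs.

\end{document}
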